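# The α-Divergence Family Can Be Deformed, Keeping Both the Bregman Form and the Fisher Metric

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amari showed that the α-divergences are the only f-divergences of positive measures that are decomposable Bregman divergences in some representation. An f-divergence is information monotone, and therefore has the Fisher metric. This paper asks how much of monotonicity uniqueness requires when nondecomposable divergences and arbitrary smooth coordinates are allowed. For every α ≠ 0, we construct deformations of the α-divergence, on all finite alphabets at once, that are Bregman divergences with exactly the Fisher metric. They are homogeneous and permutation invariant, and for α = ±1 they are also Bregman divergences on the probability simplex. They can be chosen invariant under halving any letter, and within a factor 1 ± ε of the α-divergence uniformly in the alphabet size. We then prove a matching theorem for permutation-invariant Bregman divergences with the Fisher metric, given on all finite alphabets. Invariance under a prescribed set of splittings forces the Kullback–Leibler divergence or its dual on each simplex if and only if the splitting weights are not all powers of one number. On positive measures, the same condition forces an α-divergence or an explicit mirror image of it.**

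***Index Terms*—α-divergence, Bregman divergence, dually flat structure, Fisher metric, information monotonicity, Ribaucour transformation.**

## I. Introduction

Two properties make a divergence useful in inference and optimization. The Bregman form gives it dual coordinates and a Pythagorean theorem. Information monotonicity gives it a statistical meaning: merging letters cannot increase the divergence, and leaves it unchanged when the merged letters have a common likelihood ratio. Amari [1] studied the f-divergences that take a decomposable Bregman form after a nonlinear change of coordinates. He found the α-divergences on positive measures, and the Kullback–Leibler (KL) divergence and its dual on probability distributions.

The best known consequence of monotonicity is Chentsov's theorem [2], by which the local metric is a multiple of the Fisher metric. It is remarked in [1] that a Bregman divergence usually has another metric, the KL-divergence being the exception. One may therefore hope for a stronger uniqueness theorem, in which the Fisher metric and natural symmetries replace monotonicity.

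This paper shows that such a theorem is false. We deform the whole family of α-divergences, keeping the Fisher metric, the Bregman form, permutation invariance, homogeneity, and the duality between α and −α. The members α = ±1 remain Bregman divergences on the simplex. Even the equality case of monotonicity can be kept for all splittings of letters by fair coins.

We also determine which splittings restore uniqueness, among permutation-invariant Bregman divergences with the Fisher metric given on all finite alphabets. They do so exactly when their weights are not all powers of one number. Thus the single coin $(1/3,2/3)$ characterizes the KL-divergence and its dual, while $(1/2,1/2)$ does not. Finally, when no splitting invariance is required, each simplex carries a divergence of this class that is bounded.

The closest uniqueness result after [1] is due to Jiao *et al.* [3]. On one simplex with at least three letters, they characterize the multiples of the KL-divergence among Bregman divergences, without decomposability or an assumption on the metric. They require the probabilities themselves to be the flat coordinates, and they use invariance under sufficient transformations in general. Here the flat coordinates are unknown, and only prescribed splittings are available.

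It is known that a metric need not determine a dually flat structure. In one dimension the representation can be chosen freely [4], which gives decomposable examples on positive measures if homogeneity is abandoned. Kito [5] related Hessian structures on Euclidean space to the WDVV associativity equations. Totaro [6] describes their local functional freedom and their relation to constant curvature. In that theory, families of flat connections are due to Dubrovin [7], and new solutions are produced by Ribaucour, or dressing, transformations [8], [9]. Lemma 1 below is an instance of such a transformation, with a direct proof. Our contribution is to choose it so that the result is regular on the whole space, symmetric, and consistent across alphabets, and to prove the matching uniqueness theorem.

## II. Bregman Divergences With the Fisher Metric

Let $\mathcal M_N=(0,\infty)^N$, let $|m|=\sum m_k$, and let $\mathcal P_N=\{m\in\mathcal M_N:|m|=1\}$. We identify a tangent vector with its score $X_k=dm_k/m_k$. The Fisher metric and the mean score are

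$$g(X,Y)=\sum m_kX_kY_k,\qquad \bar X=\frac1{|m|}\sum m_kX_k. \tag{1}$$

In the coordinates $2\sqrt{m_k}$, the space $\mathcal M_N$ is a Euclidean orthant, and $\mathcal P_N$ is part of the sphere of radius 2.

### A. General Coordinates

Let $S$ be $\mathcal M_N$ or $\mathcal P_N$, and let $d=\dim S$. We call $D$ a *Bregman divergence* on $S$ if

$$D[m:n]=\psi(\theta(m))-\psi(\theta(n))-\eta(n)\cdot\{\theta(m)-\theta(n)\}. \tag{2}$$

Here $\psi$ is smooth with positive definite Hessian on an open convex set $V\subset\mathbb R^d$, the map $\theta$ is a diffeomorphism of $S$ onto an open subset of $V$, and $\eta=(\operatorname{grad}\psi)\circ\theta$.

The metric $g$ and the cubic tensor $T$ of $D$ are the second and third derivatives of $\psi$ in the coordinates $\theta$. We write $T(X)=T(X,X,X)$. Both tensors are determined by $D$, since Taylor's formula gives, for every smooth curve with $\dot\gamma(0)=X$,

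$$D[\gamma(t):\gamma(-t)]=2t^2g(X,X)-\tfrac23t^3T(X)+O(t^4). \tag{3}$$

Define $K_XY=K(X,Y)$ by $g(K(X,Y),Z)=T(X,Y,Z)$. We use the following standard facts [10], [11]. The Levi-Civita connection $\nabla$ has Christoffel symbols $K/2$ in the coordinates $\theta$. Moreover,

$$\operatorname{Riem}(X,Y)=-\tfrac14[K_X,K_Y],\qquad \nabla T\text{ is totally symmetric}. \tag{4}$$

In particular, $g$ and $T$ determine the flat connection $\nabla-K/2$. Since $S$ is connected, they determine $\theta$ up to an affine map, and then $\psi$ on $\theta(S)$ up to an affine function. Hence *two Bregman divergences with the same $g$ and $T$ coincide.*

To recognize (2), suppose that a smooth nonnegative $D$ vanishes on the diagonal and has the form

$$D[m:n]=A(m)+B(n)-\theta(m)\cdot\eta(n), \tag{5}$$

where $\theta$ is a diffeomorphism onto an open convex set. Minimality at $m=n$ gives (2) with $\psi=A\circ\theta^{-1}$. The Hessian of $\psi$ can then be read from (3).

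### B. Splitting of Letters

An *admissible system on $\mathcal M$* consists of a Bregman divergence on each $\mathcal M_N$, $N\ge1$, that has the Fisher metric and is invariant under permuting the letters of both arguments simultaneously. An *admissible system on $\mathcal P$* is defined in the same way for $N\ge2$.

Let $w\in\mathcal P_r$ with $r\geq2$. Splitting the letter $k$ by $w$ is the map $\sigma$ that replaces $m_k$ by the $r$ masses $w_1m_k,\dots,w_rm_k$. A system is *$w$-invariant* if

$$D[\sigma m:\sigma n]=D[m:n] \tag{6}$$

for every $N$, $k$, $m$, and $n$. The equality part of information monotonicity [1, eq. (16)] requires this for all $w$.

For a set $\mathcal W$ of such vectors, let $\Gamma$ be the multiplicative group generated by all their entries. It is either cyclic or dense in $(0,\infty)$. As in renewal theory, we call $\mathcal W$ *lattice* in the first case and *nonlattice* in the second.

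### C. The α-Divergence and Its Mirror Image

Throughout, $\lambda=(1-\alpha)/2$ and $\mu=1-\lambda$. The α-divergence is

$$D_\alpha[m:n]=\frac1{\lambda\mu}\Big\{\lambda|m|+\mu|n|-\sum m_k^\lambda n_k^\mu\Big\}, \tag{7}$$

extended by continuity to $\alpha=\pm1$. Thus $D_{-1}$ is the KL-divergence. The flat coordinates are $m_k^\lambda/\lambda$, or $\log m_k$ when $\lambda=0$. The metric is (1), and the cubic tensor is $\alpha T_1$, where we put

$$T_1(X)=\sum m_kX_k^3,\qquad T_2(X)=\sum m_k(2\bar X-X_k)^3,\qquad T_3(X)=|m|\bar X^3. \tag{8}$$

With $p=m/|m|$ and $q=n/|n|$, define the *mirror α-divergence* by

$$D^\sharp_\alpha[m:n]=D_\alpha\big[\,|m|q:|n|p\,\big]. \tag{9}$$

It is information monotone, because merging preserves total mass.

It is also a Bregman divergence. For $\alpha\ne\pm1$, it has the form (5) with $\theta_k=|m|^\lambda p_k^\mu$. For $\alpha=-1$, it has that form with

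$$\theta=|m|\Big(1,\big(\log\tfrac{p_k}{p_N}\big)_{k<N}\Big),\qquad \eta=\Big(\log|n|-\sum q_k\log q_k,\ (q_k)_{k<N}\Big).$$

For $\alpha=1$, these two maps are exchanged. Each of these maps is a diffeomorphism onto an open convex set.

In (3), the operation (9) reverses the motion of $p$ and keeps that of $|m|$. It therefore replaces $X$ by $2\bar X-X$, which is an isometry of (1). Hence $D_\alpha^\sharp$ is an admissible system with cubic tensor $\alpha T_2$.

## III. Deformation of the α-Divergence

### A. A Family of Dual Coordinates

On linear combinations of exponentials, define $R_\lambda=(\lambda+d/ds)^{-1}$ by $R_\lambda e^{zs}=e^{zs}/(\lambda+z)$. We use two spaces $H$ of real functions of $s$:

- $H=\operatorname{span}\{\cos\omega s,\sin\omega s\}$ with $\omega>0$, where $\lambda$ is any real number;
- $H=\operatorname{span}\{e^{-3s/4}\}$, where $\lambda\in\{0,\frac12,1\}$.

In both cases, no denominator below vanishes. For $u\in\mathbb R^N$ and $F,G\in\mathbb R1+H$, put

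$$\langle F,G\rangle_u=\sum_k e^{u_k}\,R_1(FG)(u_k). \tag{10}$$

Suppose that $P_u\in H$ depends smoothly on $u$ and satisfies

$$\langle 1-P_u,F\rangle_u=0\qquad\text{for all }F\in H. \tag{11}$$

Define

$$\theta^\lambda_k(u)=e^{\lambda u_k}\Big\{\frac1\lambda-R_\lambda P_u(u_k)\Big\}\quad(\lambda\neq0),\qquad \theta^0_k(u)=u_k-R_0P_u(u_k). \tag{12}$$

*Lemma 1:* For all $\xi,\xi'\in\mathbb R^N$,

$$\sum_k d\theta_k^\lambda(\xi)\,d\theta_k^\mu(\xi')=\sum_k e^{u_k}\{1-P_u(u_k)\}^2\xi_k\xi'_k. \tag{13}$$

In particular, the left side is symmetric and independent of $\lambda$.

*Proof:* Let $\dot P,\dot P'\in H$ be the derivatives of $P_u$ with respect to $u$ in the directions $\xi,\xi'$. Put $Q=R_\lambda\dot P$ and $Q'=R_\mu\dot P'$. Put $a_k=\{1-P_u(u_k)\}\xi_k$, and define $a_k'$ similarly. Differentiating (12) and (11) gives

$$d\theta^\lambda_k(\xi)=e^{\lambda u_k}\{a_k-Q(u_k)\}, \tag{14}$$

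$$\langle\dot P,F\rangle_u=\sum e^{u_k}a_kF(u_k),\qquad F\in H. \tag{15}$$

Since $\lambda+\mu=1$, we have $(1+d/ds)(QQ')=\dot PQ'+\dot P'Q$. Applying $R_1$ and using (15), we get

$$\sum e^{u_k}Q(u_k)Q'(u_k)=\langle\dot P,Q'\rangle_u+\langle\dot P',Q\rangle_u=\sum e^{u_k}\{a_kQ'(u_k)+a'_kQ(u_k)\}.$$

Therefore

$$\sum e^{u_k}\{a_k-Q(u_k)\}\{a'_k-Q'(u_k)\}=\sum e^{u_k}a_ka_k',$$

which is (13). ∎

### B. Periodic Deformation

Take $H=\operatorname{span}\{\cos\omega s,\sin\omega s\}$ with $\omega\ge8$. Then

$$\langle F,G\rangle_u=\sum_k\int_{-\infty}^{u_k}e^sF(s)G(s)\,ds \tag{16}$$

is an inner product, and (11) defines $P_u$ as the least-squares approximation of the constant 1 by a sinusoid. It solves a $2\times2$ linear system and is real analytic in $u$.

Let $\|F\|$ denote the amplitude of $F\in H$, and let $L=\sum e^{u_k}$. We have $\|R_\lambda F\|=\|F\|/\sqrt{\lambda^2+\omega^2}$. Also, $F^2$ is the sum of $\|F\|^2/2$ and a sinusoid of that amplitude and frequency $2\omega$. Hence

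$$\langle F,F\rangle_u\ge\tfrac13L\|F\|^2,\qquad |\langle1,F\rangle_u|\le L\|F\|/\omega. \tag{17}$$

Taking $F=P_u$ in (11), we obtain a bound independent of both $u$ and $N$:

$$\|P_u\|\le3/\omega<1/2. \tag{18}$$

We can therefore write $\theta^\lambda_k=e^{\lambda\ell_k^\lambda}/\lambda$ for $\lambda\neq0$, where

$$\ell_k^\lambda=u_k+\lambda^{-1}\log\{1-\lambda R_\lambda P_u(u_k)\}. \tag{19}$$

Put $\ell^0=\theta^0$. Since $|\log(1-x)|\le2|x|$ for $|x|\le1/2$, we have, for all $\lambda$,

$$|\ell^\lambda_k-u_k|\le6/\omega^2. \tag{20}$$

By (18), the form (13) is positive definite. Thus $u\mapsto\ell^\lambda$ is a local diffeomorphism of $\mathbb R^N$. By (20) it is proper, so it is a covering map, and hence a global diffeomorphism.

We now identify $u$ with the positive measure

$$m_k=\exp\ell_k^{1/2}(u), \tag{21}$$

and write $m^{[\lambda]}_k=\exp\ell^\lambda_k(u)$. Every map $m\mapsto m^{[\lambda]}$ is an analytic diffeomorphism of $\mathcal M_N$, and every $\theta^\lambda$ maps $\mathcal M_N$ onto an open orthant or onto $\mathbb R^N$. Since $\theta^{1/2}=2\sqrt m$, *the form (13) is exactly the Fisher metric.*

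Adding $t$ to all coordinates of $u$ replaces $P_u(s)$ by $P_u(s-t)$, and so adds $t$ to every $\ell_k^\lambda$. Thus $m\mapsto m^{[\lambda]}$ is homogeneous of degree one. Put $\xi'=(1,\dots,1)$ in (13), and then also $\xi=(1,\dots,1)$. This gives

$$d|m|=\sum\big(m_k^{[\mu]}\big)^\mu d\theta_k^\lambda,\qquad |m|=\sum\big(m_k^{[\lambda]}\big)^\lambda\big(m_k^{[\mu]}\big)^\mu. \tag{22}$$

In particular, $|m^{[1]}|=|m|$.

### C. The Deformed α-Divergence

For $\alpha\neq\pm1$, define

$$D^\omega_\alpha[m:n]=\frac1{\lambda\mu}\Big\{\lambda|m|+\mu|n|-\sum\big(m_k^{[\lambda]}\big)^\lambda\big(n_k^{[\mu]}\big)^\mu\Big\}. \tag{23}$$

For the remaining two values, define

$$D^\omega_{-1}[m:n]=D^\omega_1[n:m]=\sum m_k^{[1]}\log\frac{m_k^{[0]}}{n_k^{[0]}}-|m|+|n|. \tag{24}$$

*Theorem 1:* For every $\omega\ge8$ and $\alpha\in\mathbb R$, the divergences $D^\omega_\alpha$ form a real analytic admissible system on $\mathcal M$, with the following properties.

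1) It is homogeneous of degree one. Moreover, $D^\omega_\alpha[m:n]=D^\omega_{-\alpha}[n:m]$ and $D_0^\omega=D_0$.

2) For $\alpha=\pm1$, its restriction is an admissible system on $\mathcal P$.

3) It is $w$-invariant whenever $\omega\log w_j\in2\pi\mathbb Z$ for all $j$. For every $r$, it is also invariant under splitting all letters at once into $r$ equal parts.

4) A letter of vanishing mass has no effect: $D^\omega_\alpha[(m,t):(n,t)]\to D^\omega_\alpha[m:n]$ as $t\to0$.

5) If $\alpha\ne0$ and $N\ge2$, it differs on $\mathcal M_N$ from every $D_\beta$ and every $D_\beta^\sharp$. If $\alpha=\pm1$ and $N\geq 2$, it differs on $\mathcal P_N$ from the KL-divergence and its dual.

6) For each $\alpha$ and $\varepsilon>0$, there is $\omega_0$ such that, for $\omega\ge\omega_0$ and all $N,m,n$,

$$(1-\varepsilon)D_\alpha[m:n]\le D_\alpha^\omega[m:n]\le(1+\varepsilon)D_\alpha[m:n]. \tag{25}$$

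*Proof:* Put $\psi=|m|/\mu$ if $\mu\ne0$, and $\psi=\theta^1\cdot\theta^0-|m|$ if $\mu=0$. By (22), $d\psi=\sum\theta^\mu_kd\theta_k^\lambda$. So, as a function of $\theta^\lambda$ on its convex range, $\psi$ has gradient $\theta^\mu$. By Lemma 1, its Hessian is the Fisher metric. Substituting in (2) and using (22) gives (23) and (24). The construction commutes with permutations, so the system is admissible.

1) These statements follow from (23), (24), the homogeneity of $m^{[\lambda]}$, and $m^{[1/2]}=m$.

2) On $\mathcal P_N$ we have $|p^{[1]}|=1$. Hence $D^\omega_{-1}$ has the form (5) with

$$\theta=(p^{[1]}_k)_{k<N},\qquad\eta=(\ell_k^0-\ell^0_N)_{k<N}.$$

The first map is a diffeomorphism onto an open simplex. The second is a diffeomorphism onto $\mathbb R^{N-1}$, since $\ell^0$ turns scaling into translation along $(1,\dots,1)$. Exchanging the maps covers $D_1^\omega$. By (3), the metric is the restricted Fisher metric.

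3) Replace $u_k$ by the numbers $u_k+\log w_j$. Each $\log w_j$ is a period of every function in $\mathbb R1+H$. So the $k$th integral in (16) is replaced by $\sum_jw_j$ times itself, and $P_u$ is unchanged. By (12), $\ell_k^\lambda$ is replaced by the numbers $\ell^\lambda_k+\log w_j$, and the other coordinates stay fixed. Thus $m\mapsto m^{[\lambda]}$ commutes with the splitting, and (6) follows.

Repeating every coordinate of $u$ exactly $r$ times multiplies (16) by $r$, and again leaves $P_u$ unchanged. The divergence is multiplied by $r$, and homogeneity gives the second statement.

4) Let $u(t)$ correspond to $(m,t)$. By (20), its last coordinate tends to $-\infty$ and the others stay bounded. The last integral in (16) tends to zero. So every limit point of the first $N$ coordinates solves (21) for $m$, and these coordinates converge to the unique solution. The same holds for $n$. By (20), the additional term in (23) or (24) is $O(t)$.

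5) Suppose that one of the excluded equalities holds. On $\mathcal P_N$, we may assume $\alpha=-1$ by duality. By Section II-A, $\theta_1^\lambda$ is then an affine function of the flat coordinates of the undeformed divergence. Consider the curve

$$m(t)=\Big(t,\frac{1-t}{N-1},\dots,\frac{1-t}{N-1}\Big).$$

Along it, $\ell^\lambda_1-\log t$ is built from $t$ and real constants by arithmetic operations, logarithms, and exponentials. By Hardy's theorem [12], such a function is monotone for all sufficiently small $t>0$. It is bounded by (20), so it converges as $t\to0$.

On the other hand, $u_1\to-\infty$ continuously. As in 4), $P_u$ tends to the sinusoid $P_*$ belonging to $N-1$ equal coordinates $u_*$. We have $P_*\neq0$, because the functional $F\mapsto R_1F(u_*)$ is nonzero on $H$. Since $\log t=\ell_1^{1/2}$, convergence forces the periodic function

$$\lambda^{-1}\log\{1-\lambda R_\lambda P_*(s)\}-2\log\{1-x(s)\},\qquad x=\tfrac12R_{1/2}P_*,$$

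to be constant. For $\lambda=0$, its first term means $-R_0P_*(s)$.

Thus the sinusoid $R_\lambda P_*$ is a function of the nonzero sinusoid $x$. It is then even about a maximum of $x$, and so is a multiple of $x$. It follows that $(1-x)^{2\lambda}$, or $\log(1-x)$ when $\lambda=0$, is affine in $x$ on an interval. This forces $\lambda=1/2$, contrary to $\alpha\ne0$.

6) This is proved in the Appendix. ∎

For example, let $\omega$ be any positive integer multiple of $2\pi/\log2$. Then $D^\omega_\alpha$ is invariant under every splitting whose weights are powers of $1/2$.

## IV. Uniqueness Under Nonlattice Splitting

We now show that the arithmetic condition in Theorem 1 cannot be avoided.

### A. A Product of Scores

Fix an admissible system. At each point, we define a product on the space $\mathbb R^N$ of all scores, equipped with the inner product (1).

On $\mathcal M_N$, put $X\circ Y=K(X,Y)$. On $\mathcal P_N$, let the constant score $1$ be the unit, and put

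$$X\circ Y=K(X,Y)+g(X,Y)1\qquad\text{when }\bar X=\bar Y=0. \tag{26}$$

In both cases, $\widetilde T(X,Y,Z)=g(X\circ Y,Z)$ is symmetric and extends $T$.

The multiplication operators commute with one another. On $\mathcal M_N$, this is (4) with zero curvature. On $\mathcal P_N$, the curvature is $1/4$, so (4) gives

$$[K_X,K_Y]Z=g(X,Z)Y-g(Y,Z)X.$$

Hence, for tangent vectors,

$$X\circ(Y\circ Z)=K_XK_YZ+T(X,Y,Z)1+g(Y,Z)X$$

is symmetric in $X$ and $Y$.

A splitting $\sigma$ acts on scores by repeating the entry of the split letter. We denote this isometric linear map by $\sigma_*$.

*Lemma 2:* If $\sigma$ satisfies (6), then $\sigma_*(X\circ Y)=\sigma_*X\circ\sigma_*Y$.

*Proof:* Use primes for the objects on the larger alphabet. From (2),

$$D[m:n]-D[m:m_0]-D[m_0:n]=-\{\theta(m)-\theta(m_0)\}\cdot\{\eta(n)-\eta(m_0)\}.$$

Let $U$ be spanned by the vectors $\theta'(\sigma m)-\theta'(\sigma m_0)$, and $U^*$ by the vectors $\eta'(\sigma n)-\eta'(\sigma m_0)$. This identity and (6) show that the dot product on $U\times U^*$ has rank at most $d=\dim S$.

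The map $\sigma$ is a linear isometry in square-root coordinates, so its image is totally geodesic. Let $E$ be the tangent space of the image at $\sigma m_0$. Take a geodesic $\gamma$ in the image, starting there with velocity $X\in E$. The geodesic equation gives

$$(\theta'\circ\gamma)''(0)=-\tfrac12d\theta'\big(K'(X,X)\big),\qquad(\eta'\circ\gamma)''(0)=\tfrac12d\eta'\big(K'(X,X)\big).$$

Put $E^+=E+\mathbb RK'(X,X)$. Then $d\theta'(E^+)\subset U$ and $d\eta'(E^+)\subset U^*$. The pairing $d\theta'(Y)\cdot d\eta'(Z)$ is the Fisher metric, which is positive definite. Therefore $\dim E^+\le d$, that is, $K'(X,X)\in E$.

By (3) and (6), $T'$ restricts to $T$. Polarization now shows that $K'$ restricts to $K$. Since $\sigma_*1=1$, the lemma follows. ∎

### B. The Cubic Tensor at a Point

*Lemma 3:* Let an admissible system be $w$-invariant for all $w$ in a nonlattice set $\mathcal W$. For $N\ge3$, the tensor $\widetilde T$ is at every point a scalar multiple of $T_1$, $T_2$, or $T_3$.

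*Proof:* The conclusion is a closed condition, and $\Gamma$ is dense. So we may assume that all ratios $m_i/m_j$ belong to $\Gamma$.

*Characters.* Call $v$ a character if $g(v,X\circ Y)=g(v,X)g(v,Y)$ for all $X,Y$. We include $v=0$. The multiplication operators are self-adjoint and commute, so they have a common orthonormal eigenbasis $e_a$. Commutativity of the product gives $e_a\circ e_b=0$ for $a\ne b$, and we write $e_a\circ e_a=\kappa_ae_a$.

The characters are therefore $0$ and the vectors $\kappa_ae_a$. Distinct characters are orthogonal, and the set of characters is affinely independent. Its linear span equals the span of all products. Moreover,

$$\widetilde T(X)=\sum_{v\ne0}\frac{g(v,X)^3}{g(v,v)}, \tag{27}$$

where the sum runs over the nonzero characters.

*Edges.* Define $\delta_i$ by $g(\delta_i,X)=X_i$. We claim that each edge $\delta_i-\delta_j$, $i\neq j$, is either orthogonal to all characters or parallel to a difference of two distinct characters.

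Since $m_i/m_j\in\Gamma$, we have $am_i=bm_j$, where $a$ and $b$ are products of weights from $\mathcal W$. So a composition $\sigma$ of allowed splittings produces a piece $i'$ of $i$ and a piece $j'$ of $j$ with equal masses. Exchanging these two letters fixes $\sigma m$. It acts on scores as the reflection with normal vector $\delta_{i'}-\delta_{j'}$. By permutation invariance, this reflection preserves the product and permutes the characters.

If it fixes all characters, then $\delta_{i'}-\delta_{j'}$ is orthogonal to all products. If it moves one, then $\delta_{i'}-\delta_{j'}$ is parallel to a difference of two characters. The adjoint of $\sigma_*$ sends this vector to $\delta_i-\delta_j\neq0$. By Lemma 2, the adjoint sends characters to characters and preserves the property of being orthogonal to all products. This proves the claim.

Edges of the two different types are orthogonal, whereas

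$$g(\delta_i-\delta_j,\delta_i-\delta_k)=1/m_i$$

for distinct $i,j,k$. Hence all edges have the same type. If they are all orthogonal to the characters, every character is a constant score. Then (27) is a multiple of $T_3$.

*The remaining case.* For $j\ge2$, let $E_j$ be the pair of characters whose difference is parallel to $\delta_j-\delta_1$. Any two of these pairs meet. Otherwise, $\delta_j-\delta_k$ would involve four affinely independent characters and could not be parallel to a difference of two. No three pairs form a triangle, since the vectors $\delta_j-\delta_1$ are linearly independent.

So the pairs have a common member $v_1$. Write $E_j=\{v_1,v_j\}$ and $v_j-v_1=c_j(\delta_j-\delta_1)$. Since $\delta_j-\delta_k$ involves only two characters, $c_j=c_k$. We thus have $N$ distinct characters

$$v_j=c\,\delta_j+z,\qquad c\ne0,$$

for some score $z$. Their orthogonality reads $c(z_i+z_j)+g(z,z)=0$ for $i\ne j$. Since $N\ge3$, the score $z$ is a constant $\zeta$, and $\zeta(2c+\zeta|m|)=0$.

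It follows that $g(v_j,v_j)=c^2/m_j\neq0$, so the $v_j$ are all the nonzero characters. Equation (27) gives $cT_1$ when $\zeta=0$, and $-cT_2$ when $\zeta=-2c/|m|$. ∎

### C. The Uniqueness Theorem

*Theorem 2:* Let $\mathcal W$ be nonlattice, and let $D$ be an admissible system that is $w$-invariant for every $w\in\mathcal W$.

1) If $D$ is a system on $\mathcal P$, then on each $\mathcal P_N$ it is the KL-divergence or its dual.

2) If $D$ is a system on $\mathcal M$, then on each $\mathcal M_N$ it is $D_\alpha$ or $D_\alpha^\sharp$ for some $\alpha$.

In both statements, the choice is allowed to depend on $N$. If instead $\mathcal W$ is lattice, there are such systems for which these conclusions fail at every $N\ge2$.

*Proof:* Let $\mathcal W$ be nonlattice. It suffices to treat $N\ge3$. Indeed, smaller alphabets can be enlarged by splitting, and all the listed divergences satisfy (6).

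1) Since $1$ is the unit, $\widetilde T(1,X,X)=g(X,X)$. This excludes $T_3$ in Lemma 3, and taking $X=1$ fixes the scalar factor at 1. On tangent vectors, $T_2=-T_1$. So $T=\pm T_1$ at each point. The tensor $T_1$ is nowhere zero on $\mathcal P_N$ for $N\geq3$, so the sign is constant. By Section II-A, $D$ is $D_1$ or $D_{-1}$.

2) If $T$ vanishes identically, then $D=D_0$. Otherwise, consider a point where $T\ne0$. The three tensors (8) are pairwise nonproportional. Indeed, they agree at $X=1$, and on scores with $\bar X=0$ they equal $T_1$, $-T_1$, and $0$. Hence, near this point, $T=cT_j$ for one index $j$ and a smooth nonvanishing function $c$.

Suppose that $j=3$. Then $T=\tilde c\,(dr)^3$, where $r=2\sqrt{|m|}$ is the Euclidean radius and $\tilde c\ne0$. For a unit vector $X$ orthogonal to $\partial_r$,

$$(\nabla_XT)(X,\partial_r,\partial_r)=\tilde c/r,\qquad(\nabla_{\partial_r}T)(X,X,\partial_r)=0.$$

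This contradicts (4).

So $j$ is 1 or 2. By Section II-C, $T_j$ is the cubic tensor of a Bregman divergence with the Fisher metric, and therefore $\nabla T_j$ is symmetric. The symmetry of $\nabla T$ gives

$$dc(X)\,T_j(Y,\cdot,\cdot)=dc(Y)\,T_j(X,\cdot,\cdot).$$

The map $Y\mapsto T_j(Y,\cdot,\cdot)$ is injective. Thus $dc(X)Y=dc(Y)X$ for all $X,Y$, and $dc=0$.

For the index $j$ and nonzero constant $c$ so obtained, the set where $T=cT_j$ is both open and closed. It is therefore all of $\mathcal M_N$, and $D$ is $D_c$ or $D^\sharp_c$.

Finally, let $\mathcal W$ be lattice, with $\Gamma$ generated by $\rho$. Choose $\omega\ge8$ with $\omega\log\rho\in2\pi\mathbb Z$. By Theorem 1, $D_{-1}^\omega$ is a counterexample on both $\mathcal M$ and $\mathcal P$. ∎

*Corollary:* Let $0<t<1$. Among admissible systems on $\mathcal P$, invariance under the single splitting $(t,1-t)$ forces the KL-divergence or its dual if and only if $\log t/\log(1-t)$ is irrational. Splitting into halves and splitting into thirds force it together, but neither does alone.

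## V. A Bounded Divergence With the Fisher Metric

The divergences in (25) stay close to the undeformed ones. Without splitting invariance, even the unboundedness of the KL-divergence can be removed.

*Theorem 3:* For each $N\ge2$, there is a bounded, permutation-invariant Bregman divergence on $\mathcal P_N$, in the sense of (2), whose metric is the Fisher metric. It extends continuously to pairs of points of the closed simplex. The bound is allowed to depend on $N$.

*Proof:* Use Lemma 1 with $H=\operatorname{span}\{e^{-3s/4}\}$. Write $P_u=-be^{-3s/4}$ and $y_k=e^{u_k/4}$. Condition (11) becomes

$$\Phi:=4\sum y_k-2b\sum y_k^{-2}=0, \tag{28}$$

which determines $b>0$. Thus (13) is positive definite, and the maps

$$\theta_k^1=y_k^4+4by_k,\qquad\theta_k^{1/2}=2y_k^2-4b/y_k \tag{29}$$

are local diffeomorphisms in $u$.

To invert either map, fix its value and regard $b>0$ as free. Each $y_k>0$ is then uniquely determined by (29), for any $\theta_k^1>0$ or any real $\theta_k^{1/2}$. It remains to solve (28) for $b$.

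For fixed $\theta^1$, we have

$$\frac{dy_k}{db}=-\frac{y_k}{y_k^3+b},\qquad\frac{d\Phi}{db}=-6\sum y_k^{-2}.$$

Also, $\Phi>0$ for small $b$, and $\Phi\to-\infty$ as $b\to\infty$. So $\theta^1$ is a diffeomorphism onto $(0,\infty)^N$.

For fixed $\theta^{1/2}$, we have

$$\frac{dy_k}{db}=\frac{y_k}{y_k^3+b},\qquad\frac{d\Phi}{db}=2\sum y_k^{-2},\qquad\Phi=\sum\Big(3y_k+\frac{\theta_k^{1/2}}{2y_k}\Big).$$

If all $\theta_k^{1/2}\ge0$, there is no root. If some $\theta_k^{1/2}<0$, then $y_k\to0$ and $\Phi\to-\infty$ as $b\to0$, while $\Phi\to\infty$ as $b\to\infty$. So $\theta^{1/2}$ is a diffeomorphism onto $\mathbb R^N\setminus[0,\infty)^N$.

By Lemma 1, the form $\sum\theta_k^0d\theta_k^1$ is closed. It has a potential $\psi$ on the orthant of $\theta^1$, whose Hessian is the Euclidean metric of $\theta^{1/2}$. Moreover, (28) and (29) give

$$\tfrac14\sum\big(\theta^{1/2}_k\big)^2=\sum y_k^4-4b\sum y_k+4b^2\sum y_k^{-2}=\sum\theta^1_k.$$

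Let $V$ be the open simplex $\sum\theta_k^1=1$, with the Hessian metric of $\psi|_V$. The map $\theta^{1/2}\mapsto\theta^1$ is thus an isometry onto $V$ from the sphere of radius 2 with its closed positive orthant removed.

Now embed $\mathcal P_N$ in the opposite orthant by $\theta^{1/2}=-2\sqrt p$, and pull back the Bregman divergence of $\psi|_V$. The result has the Fisher metric and is permutation invariant. The closed simplex maps continuously onto a compact subset of $V$, which gives the continuous extension and the bound. ∎

The proof also shows that, for $N\ge2$, an open subset containing all but a fraction $2^{-N}$ of the round sphere $S^{N-1}$ is dually flat, with one convex potential on a convex domain.

## VI. Concluding Remarks

The Fisher metric cannot replace information monotonicity in the characterization of α-divergences by the Bregman form in general coordinates. This remains so after adding permutation invariance, homogeneity, consistency across alphabets, and any lattice set of splitting invariances. By (25), one may also add monotonicity up to a factor arbitrarily close to 1.

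For admissible systems, one nonlattice splitting is enough to restore uniqueness. On the simplex, it leaves the KL-divergence and its dual. On positive measures, it leaves the α-divergences and their mirror images, and the latter satisfy even full monotonicity.

Two questions remain open here. The first is to classify the homogeneous admissible systems that are invariant under halving. The second is whether the Fisher metric can be dropped from the hypotheses of the first part of Theorem 2, if positive multiples are allowed in its conclusion.

## Appendix
## Proof of the Uniform Estimate

Fix $\alpha$. The constants $C$ and those in $O(\cdot)$ depend only on $\alpha$. Write $|\xi|_g$ for the Fisher length of a tangent vector, so that $|\xi|_g^2=\sum e^{u_k}a_k^2$.

Taking $F=\dot P$ in (15), and using (17) and the Cauchy–Schwarz inequality, gives $\|\dot P\|\le3|\xi|_g/\sqrt L$. By (20), $L/|m|=1+O(\omega^{-2})$. By (14),

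$$d\ell_k^\lambda(\xi)=\frac{a_k-R_\lambda\dot P(u_k)}{1-\lambda R_\lambda P_u(u_k)}.$$

Consequently,

$$|d\ell^\lambda_k(\xi)-a_k|\le\frac C\omega\Big(|a_k|+\frac{|\xi|_g}{\sqrt{|m|}}\Big). \tag{30}$$

Together with (20), this gives

$$\sum m_k^{[\lambda]}\{d\ell_k^\lambda(\xi)\}^2=\{1+O(1/\omega)\}|\xi|_g^2.$$

In the coordinates $\theta^\lambda$, the left side is the Hessian of the potential of $D_\alpha[m^{[\lambda]}:n^{[\lambda]}]$, while $|\xi|_g^2$ is the Hessian of the potential of $D^\omega_\alpha$. The range of $\theta^\lambda$ is convex. Taylor's formula with integral remainder therefore yields

$$D_\alpha[m^{[\lambda]}:n^{[\lambda]}]=\{1+O(1/\omega)\}D^\omega_\alpha[m:n]. \tag{31}$$

It remains to compare the left side with $D_\alpha[m:n]$. Put

$$\epsilon_k(m)=\log\frac{m_k^{[\lambda]}}{m_k},\qquad\Delta_k=\epsilon_k(n)-\epsilon_k(m),$$

$$t_k=\log\frac{n_k}{m_k},\qquad h^2=\sum(\sqrt{m_k}-\sqrt{n_k})^2.$$

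By (20), $|\epsilon_k|\le12/\omega^2$ and $|\Delta_k|\le24/\omega^2<1/2$. The score of $\xi$ is $X_k=d\ell_k^{1/2}(\xi)$. The formula for $d\ell_k^{1/2}$ gives $|a_k|\le C(|X_k|+|\xi|_g/\sqrt{|m|})$. Applying (30) at $\lambda$ and at $1/2$, we get

$$|d\epsilon_k(\xi)|\le\frac C\omega\Big(|X_k|+\frac{|\xi|_g}{\sqrt{|m|}}\Big).$$

Integrate this along the straight segment from $\sqrt m$ to $\sqrt n$. Each coordinate is monotone on it, and its Fisher length is $2h$. If $h\le\sqrt{|m|}/2$, the total mass stays at least $|m|/4$. We obtain

$$|\Delta_k|\le\frac C\omega\Big(|t_k|+\frac h{\sqrt{|m|}}\Big). \tag{32}$$

If $h>\sqrt{|m|}/2$, the same estimate follows from $|\Delta_k|\le24/\omega^2$.

Let $\varphi(t)=D_\alpha[1:e^t]$, computed on one letter. Then

$$D_\alpha[m:n]=\sum m_k\varphi(t_k),\qquad D_\alpha[m^{[\lambda]}:n^{[\lambda]}]=\sum m_ke^{\epsilon_k(m)}\varphi(t_k+\Delta_k).$$

The function $\varphi$ is positive except at 0, where $\varphi(t)\sim t^2/2$. Its explicit form shows that

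$$(e^{t/2}-1)^2\le C\varphi(t)\quad(t\in\mathbb R),\qquad|\varphi'(t)|\le C\varphi(t)\quad(|t|\ge1/2).$$

The first inequality gives $h^2\le CD_\alpha[m:n]$. For $|t_k|\ge1$, the second gives

$$\varphi(t_k+\Delta_k)=\{1+O(\omega^{-2})\}\varphi(t_k).$$

For $|t_k|<1$, (32) gives

$$|\varphi(t_k+\Delta_k)-\varphi(t_k)|\le C\big(|t_k\Delta_k|+\Delta_k^2\big)\le\frac C\omega\Big(\varphi(t_k)+\frac{h^2}{|m|}\Big).$$

Summing with weights $m_k$, we conclude that

$$D_\alpha[m^{[\lambda]}:n^{[\lambda]}]=\{1+O(1/\omega)\}D_\alpha[m:n].$$

With (31), this proves (25). ∎
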